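# Exact Worst-Case Convergence of CG on Chebyshev Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrices whose eigenvalues are Chebyshev nodes on $[\delta,1]$ are the standard evidence that the classical error bound for the Conjugate Gradient (CG) method has the right rate. We ask how slowly CG can converge on these matrices when the right-hand side is free. For the zeros and for the extreme points of the $n$th Chebyshev polynomial, we give the worst-case residual and a worst right-hand side in closed form at every step $k<n$, in exact arithmetic.

The answer depends on the arithmetic of $k/n$. To any prescribed accuracy, and at all but $\mathcal O(\delta^{-1/2})$ steps, the bound exceeds the worst case by the factor $\Psi(k/n)$, where $\Psi(\xi)$ is Wallis's product restricted to the integers $\lfloor j/\xi\rfloor$. This function increases from $1$ to $4/\pi$ by jumps alone, with one jump at every rational number. The same law holds for the corresponding tridiagonal Toeplitz matrices.

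## 1 Introduction

Let $A$ be Hermitian with eigenvalues in $[\delta,1]$, where $0<\delta<1$, and apply CG to $Ax=b$ with $x_0=0$. In exact arithmetic the $k$th residual obeys the bound of Meinardus [10],

$$
\frac{\|r_k\|_{A^{-1}}}{\|b\|_{A^{-1}}}\le\frac1{T_k(\tau)}=\frac{2}{\Delta^k+\Delta^{-k}},\qquad
\tau=\frac{1+\delta}{1-\delta},\quad \Delta=\frac{1+\sqrt\delta}{1-\sqrt\delta}, \tag{1.1}
$$

where $T_k$ is the Chebyshev polynomial of the first kind. We consider matrices with eigenvalues $\lambda(x)=\frac{1-\delta}2(\tau-x)$, $x\in X$, where $X$ is one of

$$
\mathcal Z_n=\Big\{\cos\tfrac{(2j-1)\pi}{2n}\Big\}_{j=1}^{n},\qquad
\mathcal E_n=\Big\{\cos\tfrac{j\pi}{n}\Big\}_{j=0}^{n},\qquad
\mathcal I_n=\mathcal E_n\setminus\{\pm1\}. \tag{1.2}
$$

The first set gives Li's example [6] and the second gives Meinardus's. The third gives the tridiagonal Toeplitz matrix of order $n-1$ with diagonal $(1+\delta)/2$ and off-diagonal $-(1-\delta)/4$.

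For $\mathcal Z_n$, Li [6] found a right-hand side that attains (1.1) at all steps up to a factor depending on $\delta$. For $\mathcal E_n$ he later obtained the factor $\sqrt2$ [7]. These results leave open how much of the remaining gap is due to the choice of $b$ and how much is forced by the matrix. So we ask:

$$
\text{what is}\quad \rho_k(X)\stackrel{\rm def}{=}\frac1{T_k(\tau)}\bigg/\max_{b\ne0}\frac{\|r_k\|_{A^{-1}}}{\|b\|_{A^{-1}}}\ ? \tag{1.3}
$$

Greenbaum [2] proved that the maximum is attained by a vector involving only $k+1$ eigenvalues, but her theorem does not say which ones. There is no choice to make at the next-to-last step. Liesen and Tichý settled that step for normal matrices [8] and analyzed it for tridiagonal Toeplitz matrices [9]. For the other steps, [8] gives upper and lower bounds.

Polynomials bounded on a grid have also been studied in approximation theory. An inequality of Ehlich and Zeller [1] implies $\rho_k(\mathcal Z_n)\le\sec\frac{k\pi}{2n}$, with equality when $k$ divides $n$. Jetter, Pfander and Zimmermann [5] characterized the extremal polynomials of the corresponding trigonometric inequality and computed them by a Remez-type algorithm. Rakhmanov [11] developed a general method that gives estimates up to constant or logarithmic factors. To our knowledge, neither the value nor the limit of (1.3) was known for general $k/n$.

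We evaluate (1.3) exactly for $\mathcal Z_n$ and $\mathcal E_n$ in Theorem 4.1. The principal factor in the formula is $\Psi(k/n)$, where

$$
\Psi(\xi)\stackrel{\rm def}{=}\prod_{j=1}^\infty w\big(\lfloor j/\xi\rfloor\big),\qquad w(s)=\frac{(2s+1)^2}{2s(2s+2)},\qquad 0<\xi\le1. \tag{1.4}
$$

From that formula we derive our main result.

> For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For each set $X$ in (1.2), every $n\ge2$ and every $0<\delta<1$,
> $$|\rho_k(X)-\Psi(k/n)|\le\epsilon \tag{1.5}$$
> holds at all but at most $C_\epsilon/\sqrt\delta$ of the steps $1\le k<n$.

For fixed $\delta$ the number of exceptions stays bounded as $n\to\infty$, and it is $o(n)$ whenever $1/\delta=o(n^2)$. Exceptions occur only when $k/n$ is very close to a fraction with a small denominator.

For an illustration, fix $\delta$, take $X=\mathcal Z_n$, and let $n\to\infty$ with $k/n\to1/2$. Then $\rho_k$ tends to $1.0787\ldots$ if $2k-n\to-\infty$, to $\sqrt2$ if $2k=n$, and to $1.1803\ldots$ if $2k-n\to+\infty$.

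Section 2 turns (1.3) into a problem on polynomials, and Section 3 describes $\Psi$. Section 4 contains the exact solution, whose asymptotic behavior is found in Section 5. Section 6 proves the sharp bound $\rho_k(\mathcal E_n)<4/3$, treats Toeplitz matrices, and completes the proof of (1.5). Section 7 analyzes the exceptional steps for $\mathcal Z_n$, and Section 8 concludes.

**Notation.** We write $\iota=\sqrt{-1}$ and $g=\ln\Delta$. Then $\tau=\cosh g$, $T_k(\tau)=\cosh kg$, $\tanh(g/2)=\sqrt\delta$, and $g\ge2\sqrt\delta$. The *angle* of $x\in[-1,1]$ is $\arccos x$. $U_k$ is the Chebyshev polynomial of the second kind, and $\operatorname{dist}(m,n\mathbb Z)$ is the distance from $m$ to the nearest multiple of $n$.

## 2 A maximization problem

For a finite set $X\subset[-1,1]$ with more than $k$ points, let

$$
M_k(X)=\max\{P(\tau):\ P\text{ real},\ \deg P\le k,\ |P|\le1\text{ on }X\}.
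$$

Greenbaum's theorem [2] says that the maximum in (1.3) equals $\min\max_j|\phi(\lambda_j)|$, where the minimum is over polynomials $\phi$ of degree at most $k$ with $\phi(0)=1$. This minimum is $1/M_k(X)$, so

$$
\rho_k(X)=M_k(X)/T_k(\tau). \tag{2.1}
$$

The following test for optimality is classical [2, 3].

**Lemma 2.1** *Let $y_0>\dots>y_k$ be points of $X$, with Lagrange basis $\ell_0,\dots,\ell_k$. Suppose $\deg P\le k$, $P(y_j)=(-1)^j$, and $|P|\le1$ on $X$. Then*

$$
M_k(X)=P(\tau)=\sum_{j=0}^k|\ell_j(\tau)|.
$$

*If $u_j$ is a unit eigenvector for $\lambda(y_j)$, the maximum in (1.3) is attained at*

$$
b=\sum_{j=0}^k\sqrt{\lambda(y_j)\,|\ell_j(\tau)|}\;u_j. \tag{2.2}
$$

*Proof:* The sign of $\ell_j(\tau)$ is $(-1)^j$. Hence $|Q(\tau)|\le\sum_j|\ell_j(\tau)||Q(y_j)|$ whenever $\deg Q\le k$, with equality for $Q=P$. This proves the first claim. For (2.2), the squared relative residual is

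$$
\min_{Q(\tau)=1}\ \frac1{M_k}\sum_j|\ell_j(\tau)||Q(y_j)|^2,
$$

which is at least $M_k^{-2}$ by the Cauchy–Schwarz inequality. ■

REMARK 2.1 Replacing $b$ by $A^{-1/2}b$ turns the CG problem into the MINRES problem, so all results below apply to MINRES in the Euclidean norm. They also apply to the Lanczos method. Let $B$ be Hermitian with the eigenvalues $-\lambda(x)$, $x\in X$, and a simple eigenvalue $0$ with unit eigenvector $u$. If $b_\perp$ is the part of $b$ orthogonal to $u$, then

$$
\tan\angle(u,\phi(B)b)=\frac{\|\phi(B)b_\perp\|_2}{|\phi(0)\,u^*b|}.
$$

So for $\mathcal K_{k+1}=\operatorname{span}\{b,\dots,B^kb\}$, the largest value of $\tan\angle(u,\mathcal K_{k+1})/\tan\angle(u,b)$ is $1/M_k(X)$. The Kaniel–Saad bound $1/T_k(\tau)$ for this quotient [12] therefore exceeds the worst case by the same factor $\rho_k(X)$.

## 3 A thinned Wallis product

Euler's product for the Gamma function gives, for positive integers $s$ and $q$,

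$$
\prod_{m=0}^\infty w(s+mq)=\frac{\Gamma\big(\frac sq\big)\,\Gamma\big(\frac{s+1}q\big)}{\Gamma\big(\frac{2s+1}{2q}\big)^2}. \tag{3.1}
$$

The case $s=q=1$ is Wallis's formula $\Psi(1)=4/\pi$.

**Theorem 3.1** *For $0<\xi\le1$,*

$$
\Psi(\xi)=\prod_{\substack{0<p/q<\xi\\ \gcd(p,q)=1}}J_q,\qquad
J_q=\frac{\Gamma(1-\frac1q)\,\Gamma(1+\frac1{2q})^2}{\Gamma(1+\frac1q)\,\Gamma(1-\frac1{2q})^2}>1. \tag{3.2}
$$

*Thus $\Psi$ is strictly increasing and left-continuous, with $\Psi(0+)=1$ and $\Psi(1)=4/\pi$. It is continuous at each irrational number, and it jumps by the factor $J_q$ at each reduced fraction $p/q\in(0,1)$.*

*Proof:* Since $w(s)$ decreases strictly to $1$,

$$
\ln\Psi(\xi)=\sum_{j\ge1}\ \sum_{s>j/\xi}\ln\frac{w(s-1)}{w(s)}.
$$

The terms are positive and the sum is at most $\ln(4/\pi)$. Group the pairs $(j,s)=(mp,mq)$ by the reduced fraction $p/q$. By (3.1), $\prod_{m\ge1}w(mq-1)/w(mq)=J_q$, which gives (3.2). So $\ln\Psi$ is the distribution function of a finite measure consisting of one atom at each rational in $(0,1)$. The other claims follow. ■

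**Lemma 3.1** *Let $1\le p<q$ be coprime, $h=\pi/(2q)$, and $s_j=\lfloor jq/p\rfloor$. Then*

$$
2\prod_{j=0}^{p-1}\frac{\sin(2s_j+1)h}{\sin(2s_j+2)h}=G_q\,\Psi(p/q),\qquad
G_q\stackrel{\rm def}{=}\frac{\Gamma(1+\frac1{2q})^2}{\Gamma(1+\frac1q)\cos\frac\pi{2q}}. \tag{3.3}
$$

*Proof:* Since $s_{j+mp}=s_j+mq$, the number $\Psi(p/q)$ is the product of (3.1) over $s=s_1,\dots,s_p$. The factor with $s_p=q$ equals $1/(G_q\cos h)$.

For $1\le j<p$ we have $s_{p-j}=q-1-s_j$. The other factors can therefore be regrouped as

$$
\prod_{j=1}^{p-1}\frac{\Gamma\big(\frac{s_j+1}q\big)\Gamma\big(1-\frac{s_j+1}q\big)}{\Gamma\big(\frac{2s_j+1}{2q}\big)\Gamma\big(1-\frac{2s_j+1}{2q}\big)}
=\prod_{j=1}^{p-1}\frac{\sin(2s_j+1)h}{\sin(2s_j+2)h},
$$

by the reflection formula. Finally, the factor $j=0$ in (3.3) is $1/(2\cos h)$. ■

Note that $G_q\to1$ as $q\to\infty$.

## 4 Extremal polynomials on Chebyshev nodes

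From now on, $1\le k<n$ and

$$
d=\gcd(k,n),\qquad p=k/d,\qquad q=n/d,\qquad h=\frac{\pi}{2q}.
$$

Choose integers $a,\sigma$ with $ap-\sigma q=1$. If $p$ is odd, it is invertible modulo $2q$, so we may and do take $\sigma$ even; then $a$ is odd. Put

$$
\eta=2ah,\qquad\text{so that}\qquad p\eta=\sigma\pi+2h. \tag{4.1}
$$

Let $\mathcal S_p$ be the span of $e^{\iota(p-2l)\vartheta}$, $0\le l\le p$. Each $f\in\mathcal S_p$ satisfies $f(\vartheta+\pi)=(-1)^pf(\vartheta)$. If $f\ne0$, it has at most $p$ zeros modulo $\pi$, counted with multiplicity. We call the odd multiples of $h$ *grid points*.

**Lemma 4.1** *There is a unique $f\in\mathcal S_p$ such that*

$$
f(\vartheta)=(-1)^i\quad\text{whenever $\vartheta$ is a grid point, $i\in\mathbb Z$, and } |\vartheta-i\pi/p|\le h. \tag{4.2}
$$

*It is real and even, and $|f|\le1$ at every grid point.*

*Proof:* We traverse the grid in steps of $\eta$ instead of in its natural order. Let $\vartheta_j=j\eta-h$. Since $\gcd(a,q)=1$, each grid point is uniquely of the form $\vartheta=\vartheta_j+m\pi$ with $0\le j<q$ and $m\in\mathbb Z$. By (4.1),

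$$
p\vartheta=(\sigma j+mp)\pi+(2j-p)h,\qquad -ph\le(2j-p)h<\pi-ph. \tag{4.3}
$$

As $ph<\pi/2$, we have $|\vartheta-i\pi/p|\le h$ exactly when $j\le p$ and $i=\sigma j+mp$. With $F_j=(-1)^{\sigma j}f(\vartheta_j)$, condition (4.2) is therefore equivalent to

$$
F_0=F_1=\dots=F_p=1. \tag{4.4}
$$

This prescribes $f$ at $p+1$ points that are distinct modulo $\pi$, so $f$ exists and is unique. Both $\overline{f(\vartheta)}$ and $f(-\vartheta)$ satisfy (4.2), so $f$ is real and even.

It remains to show that $|F_j|\le1$ for $p<j<q$. Since $\vartheta_q=\vartheta_0+a\pi$, we have $F_q=(-1)^{\sigma q+ap}F_0=-1$. Define

$$
D(\vartheta)=(-1)^\sigma f(\vartheta+\eta)-f(\vartheta),\qquad\text{so that}\qquad F_{j+1}-F_j=(-1)^{\sigma j}D(\vartheta_j).
$$

Then $D\in\mathcal S_p$, $D\neq0$ because $F_q\ne F_0$, and $D$ vanishes at $\vartheta_0,\dots,\vartheta_{p-1}$. These are all its zeros modulo $\pi$, and they are simple.

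By (4.3), the zeros of $D$ are exactly the grid points in the intervals $[i\pi/p-h,\ i\pi/p+h)$, $i\in\mathbb Z$. Each interval contains one, which we call $\zeta_i$. For $p\le j<q$, (4.3) also gives

$$
\frac{\sigma j\pi}p+h\le\vartheta_j<\frac{(\sigma j+1)\pi}p-h,\qquad\text{hence}\qquad \zeta_{\sigma j}<\vartheta_j<\zeta_{\sigma j+1}.
$$

Because $D$ changes sign at each $\zeta_i$, the numbers $(-1)^{\sigma j}D(\vartheta_j)$ with $p\le j<q$ all have the same sign. So $F_j$ moves monotonically from $F_p=1$ to $F_q=-1$. ■

In this ordering the interpolation conditions form a Vandermonde system that can be solved explicitly.

**Lemma 4.2** *Write $f(\vartheta)=\sum_{l=0}^pc_le^{\iota(p-2l)\vartheta}$. Then $2c_0=G_q\Psi(p/q)$ and $c_l=c_0\beta_l$, where $\beta_0=1$ and*

$$
\beta_l=\frac{\sin h\,\sin2h}{\sin(l\eta-h)\,\sin l\eta}\prod_{m=1}^{l-1}\frac{\sin(m\eta-2h)}{\sin m\eta},\qquad1\le l\le p. \tag{4.5}
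$$

*Proof:* Let $z_l=e^{2\iota(h-l\eta)}$ for $0\le l\le p$. These numbers are distinct. By (4.1), the equations (4.4) read

$$
\sum_{l=0}^pc_le^{-\iota(p-2l)h}\,z_l^j=1,\qquad0\le j\le p.
$$

Their solution consists of the values at $1$ of the Lagrange basis for the nodes $z_l$:

$$
c_le^{-\iota(p-2l)h}=\prod_{m\ne l}\frac{1-z_m}{z_l-z_m}
=e^{-\iota p(h-l\eta)}\prod_{m\ne l}\frac{\sin(m\eta-h)}{\sin(m-l)\eta},
$$

where $0\le m\le p$. Using (4.1) again,

$$
c_l=(-1)^{\sigma l}\prod_{m\ne l}\frac{\sin(m\eta-h)}{\sin(m-l)\eta}.
$$

It follows that

$$
\frac{c_l}{c_0}=(-1)^{(\sigma+1)l}\,\frac{\sin h}{\sin(h-l\eta)}\prod_{m=0}^{l-1}\frac{\sin(p-m)\eta}{\sin(m+1)\eta}.
$$

Substituting $\sin(p-m)\eta=(-1)^{\sigma+1}\sin(m\eta-2h)$ gives (4.5).

Next, $c_0=\prod_{m=1}^p\sin\vartheta_m/\sin(\vartheta_m+h)$, and each factor depends only on $\vartheta_m$ modulo $\pi$. By (4.3), $\vartheta_1,\dots,\vartheta_p$ are, modulo $\pi$, the grid points in the intervals $(j\pi/p-h,\ j\pi/p+h]$ with $0\le j<p$. These points are $(2s_j+1)h$. Now apply Lemma 3.1. ■

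**Theorem 4.1** *Let $1\le k<n$, $0<\delta<1$, and $X=\mathcal Z_n$ or $\mathcal E_n$. Then*

$$
\rho_k(X)=\frac{G_q\,\Psi(k/n)}{1+\Delta^{-2k}}\sum_{l=0}^p\chi_l\,\beta_l\,\Delta^{-2dl}, \tag{4.6}
$$

*where*

$$
\chi_l=\begin{cases}1,&X=\mathcal Z_n,\\ (-1)^l,&X=\mathcal E_n,\ p\text{ even},\\ \cos(l\eta-h),&X=\mathcal E_n,\ p\text{ odd}.\end{cases}
$$

*For $0\le j\le k$, let $y_j$ be a point of $X$ whose angle is nearest to $j\pi/k$, with ties broken arbitrarily. Then $M_k(X)=\sum_j|\ell_j(\tau)|$, and (2.2) is a worst right-hand side for step $k$.*

*Proof:* In the three cases define, respectively,

$$
f_X(\vartheta)=f(\vartheta),\qquad(-1)^{p/2}f(\vartheta+\pi/2),\qquad(-1)^{\sigma/2}\,\frac{f(\vartheta+ah)+f(\vartheta-ah)}2.
$$

Each of these is a real even member of $\mathcal S_p$, and its coefficients are $\chi_lc_l$ by (4.1).

We claim that in the last two cases $|f_X|\le1$ at the *even* multiples of $h$, and that (4.2) holds for $f_X$ at those points. The bound follows from Lemma 4.1, because the shift used ($\pi/2=qh$ or $ah$) is an odd multiple of $h$. Now let $\vartheta$ be an even multiple of $h$ with $|\vartheta-i\pi/p|\le h$.

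- If $p$ is even, then $\vartheta+\pi/2$ is within $h$ of $(i+p/2)\pi/p$.
- If $p$ is odd, then $p\vartheta-i\pi$ is an even multiple of $h$, so its modulus is at most $(p-1)h$. Since $pah=\sigma\pi/2+h$, the points $\vartheta\pm ah$ are within $h$ of $(i\pm\sigma/2)\pi/p$.

In either case (4.2) gives $f_X(\vartheta)=(-1)^i$, which proves the claim.

The relation $P(\cos\theta)=f_X(d\theta)$ defines a polynomial of degree $k$ with $|P|\le1$ on $X$. The angle of $y_j$ is within $\pi/(2n)=h/d$ of $j\pi/k$. Hence $y_0>\dots>y_k$ and $P(y_j)=(-1)^j$. By Lemma 2.1,

$$
M_k(X)=P(\cosh g)=\sum_{l=0}^p\chi_lc_l\,\Delta^{k-2dl}.
$$

Now (4.6) follows from (2.1) and Lemma 4.2. ■

## 5 Sharpness at non-resonant steps

We now show that the sum in (4.6) is usually close to $1$. Let $v_m$ be the residue of $ma$ modulo $q$ in $(-q/2,q/2]$, so that $m\eta\equiv v_m\pi/q$ modulo $\pi$. We use the inequalities $|\sin(\pi x/q)|\le\pi|x|/q$ and, for $|x|\le q/2$, $|\sin(\pi x/q)|\ge2|x|/q$. They give

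$$
\left|\frac{\sin h\,\sin2h}{\sin(l\eta-h)\,\sin l\eta}\right|\le\frac{\pi^2}{4v_l^2},\qquad1\le l\le p. \tag{5.1}
$$

In the next two lemmas, $R\ge40$ is an integer and we assume that

$$
\mu\stackrel{\rm def}{=}\min_{1\le r\le R}\operatorname{dist}(rk,n\mathbb Z)>0.
$$

Then $d$ divides $\mu$, and $\mu/d\le\min\{p,q-p\}$. Also $q>R$, because $qk\in n\mathbb Z$.

**Lemma 5.1** $\displaystyle\sum_{1\le l<\mu/d}|\beta_l|\le30R^{-3/2}$.

*Proof:* Let $1\le m<\mu/d$. Then $v_m\ne0$ and $v_mk\equiv md\pmod n$. Since $md<\mu$, this forces $|v_m|>R$. For $0\le m<m'<\mu/d$ it follows that $|v_{m'}-v_m|\ge|v_{m'-m}|>R$. Consequently, for any decreasing function $\varphi\ge0$,

$$
\sum_{1\le m<\mu/d}\varphi(|v_m|)\le2\sum_{i\ge1}\varphi(iR). \tag{5.2}
$$

Fix $1\le l<\mu/d$ and let $\Pi$ be the product in (4.5). Pairing $m$ with $l-m$ gives

$$
\Pi^2=\prod_{m=1}^{l-1}\left(1-\frac{\sin2h\,\sin(l\eta-2h)}{\sin m\eta\,\sin(l-m)\eta}\right)\le\exp\Big(\frac{\pi^2}2\Sigma\Big),
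\qquad \Sigma=\sum_{m=1}^{l-1}\frac{|v_l|}{|v_m|\,|v_{l-m}|}.
$$

We have $|v_l|\le|v_m|+|v_{l-m}|$. So a term of $\Sigma$ with $|v_m|\le|v_{l-m}|$ is at most $\min\{2/|v_m|,\ |v_l|/v_m^2\}$. By symmetry and (5.2),

$$
\Sigma\le4\sum_{i\ge1}\min\Big\{\frac2{iR},\frac{|v_l|}{i^2R^2}\Big\}\le\frac4R\big(3+2\ln|v_l|\big),
$$

where the last sum was split at $i=|v_l|$. Since $\pi^2/R<1/4$, we obtain $|\Pi|\le e^{3/4}|v_l|^{1/2}$. With (5.1) this gives $|\beta_l|\le5.3\,|v_l|^{-3/2}$. Summing by (5.2) finishes the proof. ■

**Lemma 5.2** *Let $C(z)=\sum_{l=0}^p\chi_lc_lz^l$, with $\chi_l$ as in Theorem 4.1. Then*

$$
|C(\Delta^{-2d})-C(0)|\le30\,c_0R^{-3/2}+\frac1{\Delta^\mu-1}.
$$

*Proof:* We have $f_X(\vartheta)=e^{\iota p\vartheta}C(e^{-2\iota\vartheta})$. So $|C|\le1$ on a set $\Omega$ of $q$ equally spaced points of the unit circle.

We cut $C$ into blocks using Fejér's kernel. Let $L=\lceil\mu/(2d)\rceil$, so that $2L-2<\mu/d\le q-p$. Put

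$$
K(z)=\frac{(1+z+\dots+z^{L-1})^2}L=\sum_lK_lz^l,\qquad C_i(z)=\sum_{l=0}^pK_{l-iL}\,\chi_lc_lz^l\quad(i\ge1),
$$

where $K_l=0$ outside $0\le l\le2L-2$. The sum $\sum_{i\ge1}K_{l-iL}$ lies in $[0,1]$, vanishes at $l=0$, and equals $1$ for $l\ge2L-1$. With $u=\Delta^{-2d}$, Lemma 5.1 therefore gives

$$
\Big|C(u)-C(0)-\sum_{i\ge1}C_i(u)\Big|\le30\,c_0R^{-3/2}.
$$

If $iL>p$, then $C_i=0$. Otherwise $z^{iL}K(z)$ has degree less than $q$, and discrete orthogonality on $\Omega$ gives, for $|z|=1$,

$$
C_i(z)=\frac1q\sum_{\zeta\in\Omega}C(\zeta)\,(z/\zeta)^{iL}K(z/\zeta),\qquad\frac1q\sum_{\zeta\in\Omega}|K(z/\zeta)|=1.
$$

So $|C_i|\le1$ on the unit circle. As $z^{iL}$ divides $C_i$, the maximum principle gives $|C_i(u)|\le u^{iL}\le\Delta^{-i\mu}$. Sum over $i$. ■

Call a sequence of triples $(n,k,\delta)$, with $1\le k<n$ and $0<\delta<1$, *non-resonant* if

$$
\sqrt\delta\,\operatorname{dist}(rk,n\mathbb Z)\to\infty\quad\text{for each fixed integer }r\ge1. \tag{5.3}
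$$

For example, (5.3) holds if $k/n$ tends to an irrational number and $n^2\delta\to\infty$. The case $r=1$ says that $k\sqrt\delta\to\infty$ and $(n-k)\sqrt\delta\to\infty$.

**Theorem 5.1** *For $X=\mathcal Z_n$ or $\mathcal E_n$, we have $\rho_k(X)-\Psi(k/n)\to0$ along every non-resonant sequence.*

*Proof:* For each fixed $R$, (5.3) gives $\Delta^\mu\ge e^{2\mu\sqrt\delta}\to\infty$, and eventually $q>R$. Hence $q\to\infty$, $G_q\to1$, and $\chi_0\to1$. Thus $c_0$ is bounded and $2C(0)-\Psi(k/n)\to0$.

Since $R$ is arbitrary, Lemma 5.2 gives $C(\Delta^{-2d})-C(0)\to0$. Finally, $\rho_k(X)=2C(\Delta^{-2d})/(1+\Delta^{-2k})$ and $\Delta^{-2k}\to0$. ■

## 6 Meinardus's matrix and tridiagonal Toeplitz matrices

Let $x_i=\cos(i\pi/n)$, $0\le i\le n$, have Lagrange basis $L_0,\dots,L_n$. Define

$$
\langle F\rangle=\frac1{T_n(\tau)}\sum_{i=0}^n|L_i(\tau)|\,F(x_i).
$$

The sign of $L_i(\tau)$ is $(-1)^i$, and $(-1)^iT_m(x_i)=T_{|n-m|}(x_i)$. Therefore

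$$
\langle T_m\rangle=\frac{\cosh(n-m)g}{\cosh ng},\qquad0\le m\le2n. \tag{6.1}
$$

In particular $\langle1\rangle=1$, and $0<\langle T_m\rangle\le2\Delta^{-m}$ for $m\le n$.

Let $X=\mathcal E_n$ or $\mathcal I_n$. Suppose that $\deg Q\le n-k$, $Q(\tau)>0$, and $Q=0$ on $\mathcal E_n\setminus X$. For $P$ admissible in the definition of $M_k(X)$, interpolating $PQ$ on $\mathcal E_n$ gives

$$
\rho_k(X)\le\frac{T_n(\tau)}{T_k(\tau)\,Q(\tau)}\,\langle|Q|\rangle. \tag{6.2}
$$

Our first application holds at every step, resonant or not.

**Theorem 6.1** *For all $1\le k<n$ and $0<\delta<1$, we have $\rho_k(\mathcal E_n)<4/3$. The constant is best possible.*

*Proof:* With $c=|\cos\phi|$,

$$
12+7\cos2\phi-\cos4\phi-18c=2(2c-1)^2(1-c)(2+c)\ge0.
$$

Take $Q=T_{n-k}$ and $m=\min\{k,n-k\}$. Then $18|Q|=18|T_m|\le12+7T_{2m}-T_{4m}$ on $\mathcal E_n$. By (6.1) and (6.2),

$$
\rho_k(\mathcal E_n)\le\frac{12\cosh ng+7\cosh(n-2m)g-\cosh(n-4m)g}{9\,[\cosh ng+\cosh(n-2m)g]}<\frac43.
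$$

Now fix $\delta$ and let $n\to\infty$ with $k/n=2/3$. Then (4.6) tends to $G_3\Psi(2/3)$, which is $4/3$ by (3.3). ■

We next measure the effect of deleting the nodes $\pm1$.

**Lemma 6.1** *For $1\le k\le n-2$ and $t=k/n$,*

$$
0\le\rho_k(\mathcal I_n)-\rho_k(\mathcal E_n)\le\frac6{1-t}\,\big(2k\sqrt\delta\big)^{-(1-t)}.
$$

*Proof:* The first inequality holds because $\mathcal I_n\subset\mathcal E_n$. For the second, let $\deg P\le k$ and $|P|\le1$ on $\mathcal I_n$.

We first bound $P(\pm1)$. Put $m=\lfloor(n-k)/2\rfloor\ge(n-k)/3$ and

$$
S(\cos\theta)=\left(\frac{\sin m\theta}{2m\sin(\theta/2)}\right)^2.
$$

Then $S\ge0$ on $[-1,1]$, $S(1)=1$, $S(-1)=0$, and $\deg(PS)<n$. With $\sum''$ denoting a sum whose end terms are halved,

$$
{\sum_{i}}''(-1)^iP(x_i)S(x_i)=0,\qquad{\sum_i}''S(x_i)=\frac n{2m}.
$$

Hence $|P(1)|\le n/m\le3/(1-t)$. The same bound holds for $|P(-1)|$ by symmetry.

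Take the points $y_j=\cos\theta_j$ of Theorem 4.1 for $\mathcal E_n$, breaking ties toward the smaller angle. Then $y_0=1$ and $y_k=-1$, and interpolation gives

$$
P(\tau)\le M_k(\mathcal E_n)+\frac3{1-t}\big(|\ell_0(\tau)|+|\ell_k(\tau)|\big). \tag{6.3}
$$

The rule for ties ensures $\theta_j+\theta_{k-j}\le\pi$, that is, $1-y_{k-j}\le1+y_j$. So

$$
\frac{|\ell_k(\tau)|}{|\ell_0(\tau)|}=\frac{\tau-1}{\tau+1}\prod_{j=1}^{k-1}\frac{1-y_{k-j}}{1+y_j}\le1.
$$

Next, $\ln|\ell_0(\tau)|=\sum_{j=1}^k\psi(\theta_j)$, where

$$
\psi(\theta)=\ln\frac{\tau-\cos\theta}{1-\cos\theta}=\ln\Big(1+\frac{\tau-1}{2\sin^2(\theta/2)}\Big).
$$

This function is decreasing on $(0,\pi]$. It is also convex there, because $\ln(1+e^x)$ is increasing and convex and $-\ln\sin(\theta/2)$ is convex. Moreover,

$$
\theta_j\ge\frac{j\pi}k-\frac\pi{2n}=(1-t)\frac{j\pi}k+t\,\frac{(2j-1)\pi}{2k}.
$$

For $1\le j\le k$, the two families of angles on the right belong to the zeros of $(x+1)U_{k-1}(x)$ and of $T_k(x)$. Hence

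$$
|\ell_0(\tau)|\le\Big(\frac{(\tau+1)U_{k-1}(\tau)}{2k}\Big)^{1-t}T_k(\tau)^t
=\Big(\frac{\sinh kg}{2k\sqrt\delta}\Big)^{1-t}T_k(\tau)^t\le\frac{T_k(\tau)}{(2k\sqrt\delta)^{1-t}}.
$$

Insert these estimates into (6.3) and divide by $T_k(\tau)$. ■

**Theorem 6.2** *Along every non-resonant sequence, $\rho_k(\mathcal I_n)-\Psi(k/n)\to0$.*

*Proof:* By passing to subsequences we may assume $k/n\to\xi\in[0,1]$. If $\xi<1$, use Lemma 6.1 and Theorem 5.1.

Let $\xi=1$. Then $\Psi(k/n)\to4/\pi$, and $\rho_k(\mathcal I_n)\ge\rho_k(\mathcal E_n)\to4/\pi$. We need a matching upper bound. Put $k'=n-k$, so that $k'=o(n)$ and $k'\sqrt\delta\to\infty$.

The function $|\cos\phi|$ has an absolutely convergent expansion in $\cos2j\phi$, with constant term $2/\pi$. Each $\langle T_{2jk'}\rangle$ is bounded by $1$ in modulus and, for fixed $j\ge1$, tends to $0$ by (6.1). Hence $\langle|T_{k'}|\rangle\to2/\pi$.

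To make the trial polynomial vanish at $\pm1$, let $m=\lfloor k'/4\rfloor$ and

$$
F=\frac{U_{m-1}^2}{m^2}=\frac1m+\frac2m\sum_{j=1}^{m-1}\Big(1-\frac jm\Big)T_{2j}.
$$

By (6.1),

$$
\langle F\rangle\le\frac1m\Big(1+\frac4{\Delta^2-1}\Big)\le\frac2{m\sqrt\delta}\to0.
$$

Let $S=F$ if $k'$ is even and $S=xF$ if $k'$ is odd. Then $Q=T_{k'}-S$ vanishes at $\pm1$. We have $|S|\le F\le1$ on $[-1,1]$ and $\deg S\le k'/2$. By the extremal property of Chebyshev polynomials, $|S(\tau)|\le\Delta^{k'/2}=o(T_{k'}(\tau))$.

Since $T_n(\tau)\le2T_k(\tau)T_{k'}(\tau)$, inequality (6.2) now gives $\limsup\rho_k(\mathcal I_n)\le4/\pi$. ■

The following is the precise form of (1.5).

**Theorem 6.3** *For every $\epsilon>0$ there is an integer $R=R(\epsilon)\geq1$ with the following property. Let $X$ be one of $\mathcal Z_n,\mathcal E_n,\mathcal I_n$, and let $0<\delta<1$ and $1\le k<n$. If*

$$
\operatorname{dist}(rk,n\mathbb Z)\ge R/\sqrt\delta\quad\text{for }1\le r\le R, \tag{6.4}
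$$

*then $|\rho_k(X)-\Psi(k/n)|\le\epsilon$. For given $n$ and $\delta$, at most $6R^2/\sqrt\delta$ steps violate (6.4).*

*Proof:* Suppose no $R$ works, and choose a counterexample for each $R$. These form a non-resonant sequence, and one of the three families of nodes occurs infinitely often. This contradicts Theorem 5.1 or Theorem 6.2.

If $k$ violates (6.4) for a given $r$, it lies within $R/(r\sqrt\delta)$ of $jn/r$ for some $0\le j\le r$. The number of such $k$ is at most

$$
(r+1)\Big(1+\frac{2R}{r\sqrt\delta}\Big)\le\frac{6R}{\sqrt\delta}.
$$

Sum over $r\le R$. ■

REMARK 6.1 For $\mathcal Z_n$ and $\mathcal I_n$, the condition number of $A$ is smaller than $1/\delta$. Using it in (1.1) replaces $g$ by $g'$, where $\cosh g\le\cosh g'\le\cosh g/\cos(\pi/n)$ for $n\ge3$. Since $\tanh g\ge\sqrt\delta$, we have $k(g'-g)=\mathcal O\big(1/(n\sqrt\delta)\big)$, which tends to $0$ along non-resonant sequences. So Theorem 6.3 also holds when the bound is formed with the exact condition number.

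## 7 Resonant steps

For $\mathcal Z_n$ and fixed $\delta$ we can follow $\rho_k$ through each jump of $\Psi$, one step at a time.

**Theorem 7.1** *Fix $0<\delta<1$, a reduced fraction $\xi=p_0/q_0\in(0,1]$, and an integer $\nu$. Let $n\to\infty$ along pairs with $1\le k<n$ and $q_0k-p_0n=\nu$. If $\nu=0$, then $\rho_k(\mathcal Z_n)\to G_{q_0}\Psi(\xi)$. If $\nu\ne0$, then*

$$
\rho_k(\mathcal Z_n)\to\Psi(\xi\pm)\;{}_2F_1\Big(-\frac1\gamma,\,-\frac1{2\gamma};\,1-\frac1{2\gamma};\,\Delta^{-2|\nu|}\Big), \tag{7.1}
$$

*where $\pm$ is the sign of $\nu$, $\Psi(\xi\pm)$ is the corresponding one-sided limit, $\gamma=\pm q_0$, and ${}_2F_1$ is Gauss's hypergeometric function.*

*Proof:* If $\nu=0$, then $p$ and $q$ are fixed and $d\to\infty$, so the claim follows from (4.6).

Let $\nu\ne0$. Since $d$ divides $\nu$, we may pass to subsequences on which $d$ is constant. Then $q\to\infty$ and $2c_0\to\Psi(\xi\pm)$. Put $m_0=|\nu|/d$. We have $\gamma p\equiv m_0\pmod q$, so $v_{jm_0}=j\gamma$ for fixed $j$ and large $n$.

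We claim that $|v_m|\to\infty$ if $m$ is fixed and not a multiple of $m_0$. Otherwise $v_m$ equals a constant $v$ along a subsequence, and $vp\equiv m\pmod q$. Dividing by $q$ and passing to the limit shows that $v\xi$ is an integer, so $\gamma$ divides $v$. Also $vm_0\equiv\gamma m\pmod q$, hence $vm_0=\gamma m$ for large $q$. Then $m_0$ divides $m$, a contradiction.

The $m$th factor of the product in (4.5) equals $\cos2h-\sin2h\cot(v_m\pi/q)$. It tends to $1-1/(i\gamma)$ if $m=im_0$, and to $1$ if $m_0$ does not divide $m$. By (5.1), it follows that $\beta_l\to0$ if $m_0$ does not divide $l$. For $j\ge1$, (4.5) gives

$$
\beta_{jm_0}\to\frac1{j\gamma(2j\gamma-1)}\prod_{i=1}^{j-1}\Big(1-\frac1{i\gamma}\Big),
$$

which is the $j$th Taylor coefficient of the hypergeometric function in (7.1).

Finally, $|c_l|\le1$ by Lemma 4.1 and discrete Fourier inversion on the grid. So the $\beta_l$ are uniformly bounded, and dominated convergence applies to (4.6). ■

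REMARK 7.1 Take $\xi=1$ and $k=n-k'$ with $k'$ fixed. Then (7.1) becomes

$$
\rho_{n-k'}(\mathcal Z_n)\to\frac4\pi\,\Delta^{k'}\operatorname{artanh}\Delta^{-k'}\ \ge\ \frac4\pi\Big(1+\frac{\Delta^{-2k'}}3\Big).
$$

For $k'\le1/g$ this exceeds $4/\pi+0.05$. So for $\epsilon\le0.05$ and $n$ large, (1.5) fails at $\lfloor1/g\rfloor$ steps or more. Since $1/g\sim1/(2\sqrt\delta)$ as $\delta\to0$, the order $\delta^{-1/2}$ of the number of exceptions cannot be reduced.

## 8 Conclusions

On the matrices of Li and Meinardus, a worst right-hand side for step $k$ uses the eigenvalues whose angles are nearest to those of the extreme points of $T_k$, and the worst-case residual is given by (4.6). Away from resonances, the classical bound exceeds that residual by approximately $\Psi(k/n)$. This factor does not depend on the condition number, and it is the same for tridiagonal Toeplitz matrices. The conclusions carry over to MINRES and to the approximation of an extreme eigenvector from a Lanczos subspace.

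Unlike the examples in [6, 7], our right-hand sides depend on $k$. For Toeplitz matrices we have obtained the asymptotic law but no exact formula. That law is informative when $n^2\delta\to\infty$, so it does not cover the one-dimensional Poisson matrix.
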